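\documentclass[12pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[Exponential separation times for coupled MCMC]
{Coupled MCMC with exponentially long separation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Metropolis Hastings MCMC when the log target ratio $D$ is the equilibrium
mean of an inner simulation, from which $m$ samples are taken at each update.
Nicholls, Fox and Muir Watt 2012~\cite{NFM} showed that a chain using an estimate
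of $D$ agrees with a coupled exact chain for order $m$ updates. We give an
estimator, built from the same $m$ samples, for which the agreement lasts
$\exp(c\gamma m/B)$ updates on average, from every start, once $\gamma m\ge CB^2$.
Here the inner simulation is an unknown geometrically ergodic Markov chain with
convergence rate $\gamma$ and noise scale $B\ge1$. It need not start in equilibrium.
The exact chain retains any chosen fraction, below one, of the Metropolis
acceptance probability. We show that the exponent $\gamma m/B$ is optimal up to a
constant factor, already for two-state inner chains. If the exact chain must be the
penalty method with a fixed variance, the optimal exponent drops to order $m^{2/3}$.
\end{abstract}
\maketitle

\section{Introduction}

In some Monte Carlo problems the log of the ratio of target densities is an
expectation, which has to be estimated by a second simulation at every update. That
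inner simulation is often a Markov chain. Its output is then correlated, biased by
its start, and not normal, and the outer chain does not have the intended target.

Nicholls, Fox and Muir Watt 2012~\cite{NFM} measure the error by coupling the
approximate chain to an exact chain with a randomized acceptance probability. The
two return identical samples up to a random separation time. With $m$ inner samples
per update and an equilibrium start, they find a mean separation time of at least
order $m$, and of order $m^{3/2}$ when the estimator is exactly normal and its
variance is estimated. They suggest looking for methods which lengthen this time.

We determine how far it can be lengthened. For a geometrically ergodic inner
chain with rate $\gamma$ and noise scale $B$, the best separation time that can be
guaranteed has logarithm of order $\gamma m/B$. It is reached by changing only the
estimator. From the $m$ dependent samples we simulate a variable whose law is
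exponentially close to that of $D+X$, where $X$ has a known distribution for which
plugging in is exact. The estimator uses neither the inner transition kernel nor
regeneration times, and it does not restart the inner chain.

Section~\ref{sec:r} defines the exact chain. Section~\ref{sec:est} states the
conditions on the inner simulation, reviews known algorithms and gives the
estimator. Section~\ref{sec:sep} gives the separation time and the matching
impossibility results. Section~\ref{sec:ex} treats examples, including ratio
estimators, and Section~\ref{sec:disc} is a short discussion. The longer proofs are
in the appendices.

\section{A randomized Metropolis Hastings algorithm}\label{sec:r}

\subsection{Standard and randomized MCMC}
Let $\pi$ be the target density and $q(\theta,\theta')$ a symmetric proposal
density, and write $D=\log(\pi(\theta')/\pi(\theta))$. For an asymmetric proposal,
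add the log proposal ratio to $D$ and to each inner sample. The standard algorithm
accepts with probability $\min\{1,e^D\}$.

Let $X$ have a density $\xi$ with
\begin{equation}\label{eq:sym}
\xi(-x)=e^x\xi(x).
\end{equation}
The following is the r-algorithm of \cite{NFM} for the involution $x\mapsto-x$.

\begin{algorithm}[Exact chain]\label{alg:r}
Given $\Theta_t=\theta$:
\begin{enumerate}
\item Draw $\theta'\sim q(\theta,\cdot)$ and, independently, $X\sim\xi$.
\item Move to $\theta'$ with probability $\min\{1,e^{D+X}\}$, and otherwise stay at
$\theta$.
\end{enumerate}
\end{algorithm}

Its mean acceptance probability is
\[
\alpha_\xi(D)=\E\min\{1,e^{D+X}\}=\int\min\{\xi(x),e^D\xi(-x)\}\,dx .
\]
Hence $\alpha_\xi(D)=e^D\alpha_\xi(-D)$, which is detailed balance for $\pi$. The
choice $X\sim\cN(-s^2/2,s^2)$ is the penalty method of Ceperley and Dewing
1999~\cite{CD}. We write $\alpha_P$ for its mean acceptance probability.

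\subsection{The randomization}
We need heavier tails than the normal, for a reason given in
Theorem~\ref{thm:fixed}. Fix $0<s\le1$. From now on $\xi$ is the density of
\begin{equation}\label{eq:X}
X=\Big(sY-\frac{s^2}{2}\Big)+\Big(\frac{s}{1+s}Y_1-sY_2\Big),
\end{equation}
where $Y$ is standard normal, $Y_1,Y_2$ are standard exponential, and the three are
independent. This is a normal-Laplace law in the sense of Reed and Jorgensen
2004~\cite{RJ}.

\subsection{Properties of the exact chain}
Appendix A shows that $\xi$ satisfies Eqn~\ref{eq:sym}, that
\begin{equation}\label{eq:eff}
e^{-2s}\min\{1,e^D\}\le\alpha_\xi(D)\le\min\{1,e^D\},
\end{equation}
and that for all $k\ge0$ and all $x$,
\begin{equation}\label{eq:der}
|\xi^{(k)}(x)|\le 8\sqrt{k!}\,s^{-k}\xi(x),\qquad
\|\xi^{(k)}\|_1\le\sqrt{k!}\,s^{-k}.
\end{equation}
By Eqn~\ref{eq:eff}, the kernels $P_\xi$ of the exact chain and $P$ of the standard
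chain satisfy $P_\xi\ge e^{-2s}P$. As in \cite{NFM}, irreducibility and minorization
therefore pass from $P$ to $P_\xi$.

\section{Known algorithms and a new estimator}\label{sec:est}

\subsection{The inner simulation}
At each update a fresh simulation, whose law depends measurably on
$(\theta,\theta')$, returns $W=(W_1,\dots,W_m)$. It has unobserved states
$Z_0,Z_1,\dots$. Given the past, $(Z_i,W_i)$ is drawn from a fixed kernel at
$Z_{i-1}$. The chain $Z$ has transition operator $R$ and invariant law $\nu$, and
\[
D=\E_\nu W_1 .
\]
Put $\Pi f=\nu(f)$. For a function $V\ge1$, let $\|\cdot\|$ denote the norm
$\sup|f|/V$ and the corresponding operator norm.

Let $M\ge3$, $0<\gamma\le1$ and $B>0$. The simulation satisfies \emph{condition}
$\cA(M,\gamma,B)$ if there is a finite function $V\ge1$ such that
\begin{enumerate}
\item[(a)] $\E V(Z_0)\le M$ and $\nu(V)\le M$;
\item[(b)] $\|R^u-\Pi\|\le Me^{-\gamma u}$ for all integers $u\ge0$;
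\item[(c)] $\E_z[e^{|W_1-D|/B}V(Z_1)]\le MV(z)$ for all $z$.
\end{enumerate}
A bounded function of a $V$-uniformly ergodic chain, started at any fixed point,
satisfies the condition for some constants. This is the setting of Kontoyiannis and
Meyn 2003~\cite{KM} used in \cite{NFM}. Independent identically distributed samples
with an exponential moment satisfy it with $\gamma=1$. No bound on $D$ is assumed.

Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive
constants depending only on $M$. Those without subscripts may change from line to
line.

\subsection{Known algorithms}
The naive algorithm accepts with probability $\min\{1,e^{\hat D}\}$, where $\hat D$
is the sample mean. Its error is in general of order $1/m$. For example, with
independent $\cN(D,1)$ samples and $D<0$, the forward and reverse acceptance
probabilities are $e^{D+1/(2m)}$ and $1$, up to exponentially small terms. Alquier
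et al.\ 2016~\cite{AFEB} and Johndrow and Mattingly 2017~\cite{JM} give general
bounds on the effect of such one-step errors.

For independent samples more is known. Ceperley and Dewing 1999~\cite{CD} give
approximate corrections for normal noise of unknown variance. Quiroz et al.\
2019~\cite{QKVT} and Lu, Lee and Nicholls 2026~\cite{LLN} use related corrections in
pseudo-marginal algorithms and get errors $O(m^{-2})$ in the target. The latter
method is exact for normal noise after reweighting by signs. With known bounds on
the samples, Poisson constructions give exact algorithms; see Gon\c{c}alves et al.\
2017~\cite{GLR}, Zhang et al.\ 2020~\cite{ZCD} and Sanderski et al.\
2026~\cite{SGC}. Chen et al.\ 2026~\cite{CCDR} sample log-concave targets to accuracy
$\delta$ with $\operatorname{polylog}(1/\delta)$ independent light-tailed queries,
and show that finitely many moments do not suffice.

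These constructions rely on independence, and the Poisson ones take a random and
unbounded number of samples. A Markov chain can be thinned to supply them, at a
price of order $\gamma^{-1}\log(1/\delta)$ steps per sample. The cap on the number of
samples must also grow as $\delta\to0$, so this argument does not give an error
exponentially small in a fixed budget $m$. We know of no earlier acceptance rule
with such an error under condition $\cA$, and of no earlier lower bound in this
setting.

\subsection{The shaped estimator}
We aim to simulate from $\xi(x-D)$. A Taylor expansion about a pilot estimate $y$
reduces this to estimating the powers $(D-y)^k$. If $S_u$ is a sum of $u$ consecutive
values of $W_i-y$, then $\E S_u^k$ is, up to an exponentially small term, a polynomial
in $u$ in which $u^k$ has coefficient $(D-y)^k$. A finite difference in the run
length extracts that coefficient.

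Extrapolating in the run length is the idea of the generalized jackknife of Schucany
et al.\ 1971~\cite{SGO}. For Taylor corrections about a pilot estimate with
independent data, see Jiao and Han 2020~\cite{JH} and Koltchinskii and Li
2023~\cite{KL}. Lou, Bresler and Pananjady 2024~\cite{LBP} use signed densities and
rejection sampling to change one known noise law into another.

Choose positive integers $K,L,n$ with $3Kn\le m$ and $L\le n$. For $1\le k\le L$ let
$h_k=\lfloor n/k\rfloor$, and for a sequence $f_u$ let
\begin{equation}\label{eq:diff}
\cD_k[f_u]=\frac1{k!\,h_k^k}\sum_{i=0}^k(-1)^{k-i}\binom ki f_{n+ih_k}.
\end{equation}
If $f_u$ is a polynomial in $u$ of degree at most $k$, this is its coefficient of
$u^k$. Only indices $n\le u\le2n$ are used.

Cut the first $3Kn$ samples into $K$ consecutive blocks of length $3n$. In block $j$,
with its samples renumbered from $1$, let
\begin{gather*}
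y_j=\frac1n\sum_{l=1}^nW_l,\qquad S_u=\sum_{l=n+1}^{n+u}(W_l-y_j),\\
U_{j,k}=\cD_k[S_u^k],\qquad F_j(w)=1+\sum_{k=1}^LU_{j,k}\frac{w^k}{k!}.
\end{gather*}
Combine the blocks by setting $\overline W=K^{-1}\sum_j(y_j+U_{j,1})$ and
\begin{equation}\label{eq:G}
G(w)=\prod_{j=1}^Ke^{-wU_{j,1}/K}F_j(w/K)=\sum_{k\ge0}b_kw^k .
\end{equation}
Thus $\overline W$ is the average over the last thirds of the blocks, $b_0=1$ and
$b_1=0$. Finally let
\begin{equation}\label{eq:phat}
\hat p(x)=\sum_{k=0}^L(-1)^kb_k\,\xi^{(k)}(x-\overline W).
\end{equation}

\begin{algorithm}[Shaped chain]\label{alg:shape}
Given $\hat\Theta_t=\theta$:
\begin{enumerate}
\item Draw $\theta'\sim q(\theta,\cdot)$, run the inner simulation, and compute
$\overline W$ and $b_2,\dots,b_L$.
\item If $8\sum_{k=2}^L|b_k|\sqrt{k!}\,s^{-k}\le1$, draw $\hat D$ from $\hat p$.
Otherwise draw $\hat D$ from $\xi(\cdot-\overline W)$.
\item Move to $\theta'$ with probability $\min\{1,e^{\hat D}\}$, and otherwise stay at
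$\theta$.
\end{enumerate}
\end{algorithm}

The function $\hat p$ integrates to one. When the test in step 2 is passed,
Eqn~\ref{eq:der} gives $0\le\hat p\le2\xi(\cdot-\overline W)$. So $\hat p$ is then a
density, and rejection sampling from it takes two trials on average.

\section{Separation times}\label{sec:sep}

\subsection{An exponential separation time}
Start the shaped chain and the exact chain at the same point $\theta_0$.

\begin{algorithm}[Coupling]\label{alg:couple}
Given $\hat\Theta_t=\Theta_t=\theta$:
\begin{enumerate}
\item Draw one candidate $\theta'\sim q(\theta,\cdot)$, and draw $(\hat D,D+X)$ from a
maximal coupling of their two laws.
\item Make the two acceptance decisions with the same uniform variable.
\end{enumerate}
Once the chains differ, run them independently.
\end{algorithm}

Only the shaped chain is simulated in practice. Let
$T=\min\{t:\hat\Theta_t\ne\Theta_t\}$ and $\tau(\theta_0)=\E T$. Our main result,
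proved in Appendices B and C, is the following.

\begin{theorem}\label{thm:main}
There is $c_0\in(0,1]$, depending only on $M$, with the following property. Suppose
the inner simulation satisfies $\cA(M,\gamma,B)$ at every $(\theta,\theta')$, and
\begin{equation}\label{eq:cond}
K\le L\le c_0\gamma n\min\{1,(Ks/B)^2\}.
\end{equation}
Then at every $(\theta,\theta')$,
\begin{equation}\label{eq:tv}
\|\Law(\hat D)-\Law(D+X)\|_{\TV}\le e^{-L},
\end{equation}
and for every $\theta_0$ we have $\Pr(T>t)\ge(1-e^{-L})^t$ and $\tau(\theta_0)\ge e^L$.

In particular, let $s\le B$ and $\gamma m\ge C(B/s)^2$, and take $K=\lceil B/s\rceil$,
$n=\lfloor m/(3K)\rfloor$ and $L=\lfloor c_0\gamma n\rfloor$. Then Eqn~\ref{eq:cond}
holds, $L\ge c\gamma ms/B$, and
\begin{equation}\label{eq:main}
\tau(\theta_0)\ge\exp(c\,\gamma ms/B).
\end{equation}
\end{theorem}

So a whole run of length $t$ coincides with an exact run, with probability at least
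$1-\delta$, when
\[
m\ge\frac C\gamma\Big(\frac{B^2}{s^2}+\frac Bs\log\frac t\delta\Big).
\]
A separation probability of order $1/m$ per update calls for $m$ of order
$t/\delta$.

The long-run bias is also exponentially small. Suppose the standard chain is
uniformly ergodic, with $P^k(\theta,\cdot)\ge\beta\nu_0$ for all $\theta$ and some
probability measure $\nu_0$. Then $P_\xi^k$ contracts total variation distance by the
factor $1-e^{-2sk}\beta$. The distances $d_t=\|\Law(\hat\Theta_t)-\pi\|_{\TV}$ satisfy
$d_{t+k}\le(1-e^{-2sk}\beta)d_t+ke^{-L}$, and so
\[
\limsup_{t\to\infty}d_t\le ke^{2sk}\beta^{-1}e^{-L}.
\]

\subsection{The exponent is optimal}
An \emph{$m$-sample rule} accepts $\theta'$ with probability
$a_{\theta,\theta'}(W)$, where $a_{\theta,\theta'}:\mathbb R^m\to[0,1]$ is measurable.
It may depend on $M,\gamma,B$, but it learns about $D$ only through $W$. Averaging
over any extra randomization puts Algorithm~\ref{alg:shape} in this form. The rule
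which always rejects is exact, so some minimal efficiency must be required. We ask
only that a move has a fair chance of acceptance when every sample says that the two
states are equally likely.

\begin{theorem}\label{thm:lower}
Let $B\ge1$, $\gamma m\ge B^2$ and $0<a_*\le1$. On the state space $\{0,1\}$, with the
proposal which swaps the states, take any $m$-sample rule with
$a_{0,1}(0,\dots,0)\ge a_*$ and $a_{1,0}(0,\dots,0)\ge a_*$. There are a target $\pi$
and two-state inner chains satisfying $\cA(3,\gamma,B)$ for which the following hold,
with $C$ an absolute constant.
\begin{enumerate}
\item[(i)] Under every coupling to every $\pi$-invariant Markov chain on $\{0,1\}$,
from either start, $\E T\le\exp(C\gamma m/(a_*B))$.
\item[(ii)] The equilibrium distribution of the rule is at total variation distance
at least $\exp(-C\gamma m/(a_*B))$ from $\pi$.
\end{enumerate}
\end{theorem}

The shaped chain meets the requirement with $a_*=e^{-2s}$. For fixed $s$,
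Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give the same exponent, up to a
constant factor, jointly in $m$, $\gamma$ and $B$.

The proof is in Appendix D. The idea is that an inner chain can stay at level $B$
for $j$ steps with probability $e^{-\gamma j}$. A rule which is accurate to that
level must respond to the excursion by changing its acceptance probabilities by an
amount of order $a_*Bj/m$. It cannot do so once this exceeds a constant.

\subsection{Coupling to a prescribed exact chain}
For a mean acceptance probability $\alpha(D)$, let
\[
\delta_m(\alpha)=\inf_{a}\ \sup\ |\E a(W)-\alpha(D)|,
\]
where $a:\mathbb R^m\to[0,1]$ and the supremum is over all simulations satisfying
$\cA(M,\gamma,B)$. This is the smallest worst-case probability of separating from that
exact chain at one proposal.

\begin{theorem}\label{thm:fixed}
Let $s\le1\le B$ and $\lambda=\gamma ms/B$.
\begin{enumerate}
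\item[(i)] If $\gamma m\ge C(B/s)^2$, then
$e^{-C\lambda}\le\delta_m(\alpha_\xi)\le e^{-c\lambda}$.
\item[(ii)] If $\gamma m\ge C(B/s)^4$, then the penalty method with variance $s^2$ has
$\exp(-C\lambda^{2/3})\le\delta_m(\alpha_P)\le\exp(-c\lambda^{2/3})$.
\end{enumerate}
\end{theorem}

This is also proved in Appendix D. Part (i) shows that the factor $s$ in the
exponent is sharp for our exact chain. Part (ii) shows that Eqn~\ref{eq:tv}, with $L$
proportional to $m$, is impossible for normal $X$. It is the reason for the
exponential terms in Eqn~\ref{eq:X}.

\section{Examples}\label{sec:ex}

Take first independent normal samples with unknown variance at most $B^2$, the
setting of the Penalty Estimate method in \cite{NFM}. Condition $\cA(3,1,B)$ holds,
since $\E e^{|Y|}<3$. The shaped chain has separation time exponential in $m$, in place
of $m^{3/2}$.

Next suppose that condition $\cA$ holds with unknown constants. Take $K=1$,
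$n=\lfloor m/3\rfloor$ and $L=\lfloor m/\log m\rfloor$. Eqn~\ref{eq:cond} holds for all
large $m$, and then $\tau(\theta_0)\ge e^L$. No tuning is needed for this rate.

The exact chain of \cite{NFM} loses a fraction $O(m^{-1/2})$ of the standard acceptance
probability. To match this, take $s=CB/\sqrt{\gamma m}$. For large $m$,
Eqn~\ref{eq:main} then gives $\tau(\theta_0)\ge\exp(c\sqrt{\gamma m})$.

Finally, \cite{NFM} allows ratio estimators. Appendix E extends the exponential rate
to these. For vectors, $|\cdot|$ is the maximum norm.

\begin{theorem}\label{thm:ratio}
Let $W_i\in\mathbb R^d$ have equilibrium mean $\mu$, and let $\cA(M,\gamma,B)$ hold with
$|W_1-\mu|$ in \textup{(c)}. Let $D=\Psi(\mu)$, where the known function $\Psi$ is real at
real points, and is holomorphic with $|\Psi-D|\le1$ on
$\{v\in\mathbb C^d:|v-\mu|<\varrho_0\}$. For $m\ge C$ there is a randomized estimator
$\hat D$, based on $W_1,\dots,W_m$, with
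$\|\Law(\hat D)-\Law(D+X)\|_{\TV}\le e^{-cm}$. Here $c,C$ depend on
$M,\gamma,B,d,\varrho_0,s$. If the hypotheses hold at every $(\theta,\theta')$ with the
same constants, then $\tau(\theta_0)\ge e^{cm}$.
\end{theorem}

The first numerical example in \cite{NFM} estimates $D$ by $D-1+m/\sum_iE_i$, with
independent standard exponential $E_i$, and shows separation times linear in $m$.
It is the case $W_i=(D,E_i)$ and $\Psi(v)=v_1-1+1/v_2$, with $M=3$, $\gamma=1$, $B=2$
and $\varrho_0=1/4$.

\section{Discussion}\label{sec:disc}

The shaped estimator turns the output of an unknown Markov chain into a noisy log
ratio whose noise law is known to exponential accuracy. With it, the number of inner
samples per update need grow only as the logarithm of the length of the outer run.
Theorem~\ref{thm:lower} shows that no efficient $m$-sample rule has a better exponent.

Condition $\cA$ asks for more structure than the central limit hypothesis of
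\cite{NFM}. That hypothesis alone allows an unknown bias of order $1/m$ in the
estimator, which could not be removed. Our optimality statements are worst-case
statements over dependent simulations, for rules with a fixed budget and no memory
between updates. They make no claim about the best rate for independent samples.
We have not optimized the constants, and we have not studied the rounding error in
high order differences.

\appendix

\section{Properties of the randomization}

The second bracket in Eqn~\ref{eq:X} has density
\[
\ell(x)\propto\exp\{-x/2-(1/s+1/2)|x|\}.
\]
This density and that of the first bracket both become even on multiplication by
$e^{x/2}$. So does their convolution, which is Eqn~\ref{eq:sym}.

The upper bound in Eqn~\ref{eq:eff} follows from $\alpha_\xi\le1$ and
$\alpha_\xi(D)=e^D\alpha_\xi(-D)$. For the lower bound, note that
$\min\{1,e^{D+X}\}\ge\min\{1,e^D\}e^{-X^-}$, and apply Jensen's inequality with
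$\E X^-\le s/\sqrt{2\pi}+s^2/2+s\le2s$.

Fix $x$ and put $f(y)=\log\ell(x+s^2/2-sy)$, a $2$-Lipschitz function. Differentiating
the normal factor of the convolution gives
\[
\xi^{(k)}(x)=(-s)^{-k}\,\E[\mathrm{He}_k(Y)e^{f(Y)}],
\]
where the Hermite polynomial has $\E\,\mathrm{He}_k(Y)^2=k!$. Integrating the absolute
value over $x$ gives the second bound in Eqn~\ref{eq:der}. For a $2$-Lipschitz $f$,
the Gaussian logarithmic Sobolev inequality shows that $p^{-1}\log\E e^{pf(Y)}$ has
derivative at most $2$ in $p>0$ (Herbst's argument, \cite[Section 5.1]{Ledoux}).
Hence $(\E e^{2f(Y)})^{1/2}\le e^2\E e^{f(Y)}\le8\xi(x)$, and the Cauchy--Schwarz
inequality gives the first bound.

\section{The inner chain}

Let $R_wf(z)=\E_z[e^{w(W_1-D)}f(Z_1)]$. The first lemma is the spectral expansion of
Nagaev 1957~\cite{Nagaev} and Kontoyiannis and Meyn 2003~\cite{KM}. We prove it in
order to track $\gamma$ and $B$.

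\begin{lemma}\label{lem:spec}
There are $c_1,C_1$ such that, with $r=c_1\gamma/B$, for complex $|w|\le r$ and all
$u\ge0$,
\[
R_w^u=e^{u\Lambda(w)}\Pi_w+R_w^u(I-\Pi_w).
\]
Here $\Lambda$ and $\Pi_w$ are analytic on a neighborhood of this disc, $\Pi_0=\Pi$, and
\[
\|\Pi_w\|\le C_1,\quad|\Lambda(w)|\le C_1B^2|w|^2/\gamma,\quad
\|R_w^u(I-\Pi_w)\|\le C_1e^{-c_1\gamma u}.
\]
\end{lemma}

\begin{proof}
By (a) and (b), $\|\Pi\|\le M$ and $\|R^u\|\le2M$. By (c), $R_w$ is analytic for
$B|w|<1$, and $\|R_w-R\|\le MB|w|$ there, since $|e^{wx}-1|\le B|w|e^{|x|/B}$.
Expanding the $u$th power of $R+(R_w-R)$ gives
\[
\|R_w^u-R^u\|\le2M\big(e^{2M^2B|w|u}-1\big).
\]
Let $u_0=\lceil\gamma^{-1}\log(4M)\rceil$. For $c_1$ small, this bound is at most
$1/(14M)$ whenever $u\le u_0$ and $|w|<2r$.

Put $A_w=R_w^{u_0}$. For $j\ge1$, $A_0^j-\Pi=(A_0-\Pi)^j$ has norm at most $4^{-j}$. On
the set $\{|\zeta|\ge1/2,\ |\zeta-1|\ge1/4\}$, the resolvent
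\[
(\zeta-A_0)^{-1}=(\zeta-1)^{-1}\Pi+\sum_{j\ge0}\zeta^{-j-1}(A_0^j-\Pi)
\]
therefore has norm at most $7M$. So $(\zeta-A_w)^{-1}$ exists there, with norm at most
$14M$. Let $\Pi_w$ be the Riesz projection of $A_w$ for the circle $|\zeta-1|=1/4$. It is
analytic and bounded, and it has rank one because $\Pi_0=\Pi$ does. Integration over
$|\zeta|=1/2$ gives $\|A_w^j(I-\Pi_w)\|\le7M2^{-j}$. Hence
$\|R_w^u(I-\Pi_w)\|\le C2^{-\lfloor u/u_0\rfloor}$, which is the last bound after
decreasing $c_1$.

Since $R_w$ commutes with $\Pi_w$, we have $R_w\Pi_w=\lambda(w)\Pi_w$, with $\lambda$
analytic, $\lambda(0)=1$ and $|\lambda^{u_0}-1|<1/4$. Put
$\Lambda=u_0^{-1}\operatorname{Log}(\lambda^{u_0})$. Then $e^\Lambda=\lambda$ by
continuity, and $|\Lambda|\le1/u_0\le\gamma$. Differentiate
$R_w\Pi_w1=\lambda(w)\Pi_w1$ at $0$ and integrate against $\nu$, to get
$\lambda'(0)=\E_\nu(W_1-D)=0$. The Schwarz lemma now gives
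$|\Lambda(w)|\le\gamma|w|^2/r^2$.
\end{proof}

For the rest of Appendices B and C assume Eqn~\ref{eq:cond}, with $c_0\le c_1^2/9$. No
constant $C$ below depends on $c_0$. Put
\[
\sigma=B/\sqrt{\gamma n},
\]
and within a block let $\tilde S_u=\sum_{l\le u}(W_l-D)$. If $0\le a\le3\sqrt L$, then
$w=\pm a/(n\sigma)$ has $|w|\le r$ and $3n|\Lambda(w)|\le3C_1a^2$. Applying
Lemma~\ref{lem:spec} to $R_w^uR^{v-u}V$ gives, for $0\le u\le v\le3n$,
\begin{equation}\label{eq:mgf}
\E_z\big[e^{a|\tilde S_u|/(n\sigma)}V(Z_v)\big]\le C_2e^{C_2a^2}V(z).
\end{equation}

Let $\mathcal I$ consist of the pair $(1,n)$ and the pairs $(k,2n+ih_k)$ with
$1\le k\le L$ and $0\le i\le k$. Measure the fluctuation of a block by
\[
\Delta=\max_{(k,u)\in\mathcal I}\frac{|\tilde S_u|}{n\sigma\sqrt k}.
\]
Write $\Delta_j$ for its value in block $j$, and
$\Gamma_j=(\Delta_1^2+\dots+\Delta_j^2)^{1/2}$.

\begin{lemma}\label{lem:fluct}
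For $0\le j\le K$, we have $\E[e^{\sqrt L\,\Gamma_j}V(Z_{3nj})]\le e^{CL}$.
\end{lemma}

\begin{proof}
Let $A=2C_2+1$ and $0\le a\le2\sqrt L$. Considering the cases $x\le A\sqrt k$ and
$x>A\sqrt k$ shows that, for $x\ge0$,
\[
e^{ax/\sqrt k}\le e^{aA}+e^{(a+\sqrt k)x-Ak}.
\]
At most $k+2$ pairs in $\mathcal I$ have first entry $k$. So Eqn~\ref{eq:mgf} gives
\begin{align*}
\E_z[e^{a\Delta}V(Z_{3n})]
&\le\Big(2Me^{aA}+C_2e^{2C_2a^2}\sum_{k\ge1}(k+2)e^{-k}\Big)V(z)\\
&\le C_3e^{C_3a^2}V(z).
\end{align*}
For a unit vector $v\in\mathbb R^j$, apply this block by block with
$a=2\sqrt L|v_i|$, using the Markov property. This gives
\[
\E\Big[\exp\Big(2\sqrt L\sum_{i\le j}|v_i|\Delta_i\Big)V(Z_{3nj})\Big]\le MC_3^je^{4C_3L}.
\]
The unit sphere has a $1/2$-net with at most $5^j$ points, and $\Gamma_j$ is at most
twice the maximum of $\sum_iv_i\Delta_i$ over the net. Sum over the net and use
$j\le K\le L$. The case $j=0$ is (a).
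\end{proof}

\section{The separation time of the shaped chain}

We prove Theorem~\ref{thm:main}. The first three steps establish Eqn~\ref{eq:tv}. Write
$\Gamma=\Gamma_K$ and $\kappa=204\,\sigma/K$. By Eqn~\ref{eq:cond},
\begin{equation}\label{eq:small}
\kappa\sqrt L/s\le204\sqrt{c_0}.
\end{equation}
For a power series $f=\sum f_kw^k$ let $|f|(\rho)=\sum|f_k|\rho^k$. This majorant is
submultiplicative, and $|f_k|\le\rho^{-k}|f|(\rho)$ for $\rho>0$.

\subsection*{Step 1: the size of the coefficients}
Since $kh_k\ge n/2$ and $k!\ge(k/e)^k$, the absolute weights in Eqn~\ref{eq:diff} sum to
\begin{equation}\label{eq:weights}
2^k/(k!\,h_k^k)\le(4e/n)^k .
\end{equation}
In block $j$ we have $S_u=\tilde S_{n+u}-(1+u/n)\tilde S_n$, so
$|S_{n+ih_k}|\le4n\sigma\sqrt k\,\Delta_j$. It follows that
\[
\frac{|U_{j,k}|}{k!}\le\frac{(16e\sigma\Delta_j\sqrt k)^k}{k!}
\le\frac{(72\sigma\Delta_j)^k}{\sqrt{k!}} .
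\]
Let $g_j(w)=e^{-wU_{j,1}}F_j(w)$. Its first two coefficients are $1$ and $0$. Its $k$th
coefficient is at most $(144\sigma\Delta_j)^k/\sqrt{k!}$ in absolute value, since
$\sum_i\binom ki^{1/2}\le2^k$. For $x\ge0$ the Cauchy--Schwarz inequality gives
$\sum_{k\ge0}x^k/\sqrt{k!}\le\sqrt2e^{x^2}$, and so
\[
1+\sum_{k\ge2}x^k/\sqrt{k!}\le1+x^2e^{x^2}\le e^{2x^2}.
\]
Therefore $|g_j|(\rho/K)\le\exp(\kappa^2\Delta_j^2\rho^2)$. Also
$|y_j+U_{j,1}-D|\le73\sigma\Delta_j\le K\kappa\Delta_j$. Combining the blocks,
\begin{equation}\label{eq:Gbound}
|G|(\rho)\le e^{\kappa^2\Gamma^2\rho^2},\qquad|\overline W-D|\le\kappa\sqrt K\,\Gamma .
\end{equation}
Put $H_j(w)=e^{w(y_j-D)}F_j(w)$ and $H^{(j)}(w)=\prod_{i\le j}H_i(w/K)$. In the same way,
\begin{equation}\label{eq:Hbound}
|H^{(j)}|(\rho)\le\exp\big(\kappa\sqrt K\,\Gamma_j\rho+\kappa^2\Gamma_j^2\rho^2\big).
\end{equation}
Below, a choice of $\rho$ with $\Gamma_j=0$ in the denominator means $\rho\to\infty$.

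\subsection*{Step 2: recentering at $D$}
Write
\[
H^{(K)}(w)=e^{w(\overline W-D)}G(w)=\sum_{k\ge0}\tilde b_kw^k,\qquad
\tilde p(x)=\sum_{k=0}^L(-1)^k\tilde b_k\,\xi^{(k)}(x-D).
\]
Let $p^*$ be the density from which Algorithm~\ref{alg:shape} draws $\hat D$, given $W$.
We compare $p^*$ with $\tilde p$ in terms of $\omega=e^2\kappa\Gamma/s$.

Taking $\rho=\sqrt k/(\kappa\Gamma)$ in Eqn~\ref{eq:Gbound} gives
$|b_k|\sqrt{k!}\,s^{-k}\le\omega^k$. If $\omega\le1/4$, then
$8\sum_{k\ge2}\omega^k<1$, so the test is passed and $p^*=\hat p$. If $\omega>1/4$,
Eqn~\ref{eq:der} gives $\|p^*-\hat p\|_1\le\sum_{k=2}^L\omega^k\le(4\omega)^{L+1}$.

Now replace each $\xi^{(k)}(x-\overline W)$ in Eqn~\ref{eq:phat} by its Taylor polynomial of
degree $L-k$ about $x-D$. This turns $\hat p$ into $\tilde p$. By the integral form of the
remainder,
\begin{align*}
\|\hat p-\tilde p\|_1
&\le\|\xi^{(L+1)}\|_1\sum_{k=0}^L|b_k|\frac{|\overline W-D|^{L+1-k}}{(L+1-k)!}\\
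&\le\sqrt{(L+1)!}\,(s\rho)^{-L-1}e^{|\overline W-D|\rho}\,|G|(\rho).
\end{align*}
With $\rho=\sqrt{L+1}/(\kappa\Gamma)$, Eqn~\ref{eq:Gbound} and $K\le L$ bound this by
$\omega^{L+1}$. So in all cases $\|p^*-\tilde p\|_1\le2(4\omega)^{L+1}$.

We have
\[
\Gamma^{L+1}\le(L+1)!\,L^{-(L+1)/2}e^{\sqrt L\,\Gamma}\le(2\sqrt L)^{L+1}e^{\sqrt L\,\Gamma}.
\]
Lemma~\ref{lem:fluct} and Eqn~\ref{eq:small} then give, for $c_0$ small enough,
\begin{equation}\label{eq:step2}
\E\|p^*-\tilde p\|_1\le(C\kappa\sqrt L/s)^{L+1}\le e^{-L}.
\end{equation}

\subsection*{Step 3: the mean of $\tilde p$}
Expectations of power series are taken coefficient by coefficient. The coefficients
are polynomials in the samples, so they are integrable.

Work in block $j$, with local indices and $y=y_j$. Let $\cF$ be the history of the
simulation up to the end of the first third of the block. For $|w|\le r$,
Lemma~\ref{lem:spec} gives
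\begin{multline}\label{eq:split}
\E[e^{wS_u}\mid\cF]=e^{u\{w(D-y)+\Lambda(w)\}}\Pi_w1(Z_n)\\
+e^{uw(D-y)}R_w^u(I-\Pi_w)1(Z_n).
\end{multline}
Differentiate $k$ times at $w=0$. Since $\Lambda(w)=O(w^2)$ and $\Pi_01=1$, the first term
gives a polynomial in $u$ of degree at most $k$, in which $u^k$ has coefficient
$(D-y)^k$. Bound the second term, for $n\le u\le2n$, by Cauchy's estimate on the circle
$|w|=1/(n\sigma)\le r$. With Eqn~\ref{eq:weights} we get
$\E[U_{j,k}\mid\cF]=(D-y)^k+\varepsilon_k$, where
\[
|\varepsilon_k|/k!\le(4e\sigma)^k\,C_1e^{2|D-y|/\sigma-c_1\gamma n}\,V(Z_n).
\]
Up to terms of degree above $L$, therefore,
\[
\E[H_j(w)\mid\cF]=1+e^{w(y-D)}\sum_{k=1}^L\varepsilon_k\frac{w^k}{k!}.
\]
For $1\le k\le L$, the $k$th coefficient on the right is at most
\[
\sigma^k(4e)^LC_1e^{3|D-y|/\sigma-c_1\gamma n}V(Z_n)
\]
in absolute value. Here $|D-y|=|\tilde S_n|/n$, so Eqn~\ref{eq:mgf} applies with $a=3$ and
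$u=v=n$.

Return to global indices, and let $\eta_j(w)$ be the conditional mean of $H_j(w)-1$ given
the history before block $j$. We have shown that its coefficients satisfy
$\eta_{j,0}=0$ and
\begin{equation}\label{eq:eta}
|\eta_{j,k}|\le\sigma^ke^{CL-c_1\gamma n}\,V(Z_{3n(j-1)}),\qquad1\le k\le L .
\end{equation}
Telescoping over the blocks gives
\[
\E H^{(K)}(w)-1=\sum_{j=1}^K\E\big[H^{(j-1)}(w)\,\eta_j(w/K)\big].
\]
By Eqn~\ref{eq:Hbound} with $\rho=\sqrt L/(\kappa\Gamma_{j-1})$, the coefficient of degree
$l\le L$ in $H^{(j-1)}$ is at most
\[
e^{2L}\big(\kappa\Gamma_{j-1}/\sqrt L\big)^l\le\kappa^le^{2L+\sqrt L\,\Gamma_{j-1}}
\]
in absolute value. Combine this with Eqn~\ref{eq:eta}, $\sigma/K\le\kappa$ and
Lemma~\ref{lem:fluct}. Each coefficient is a sum of at most $KL\le L^2$ terms, so
$|\E\tilde b_k|\le\kappa^ke^{CL-c_1\gamma n}$ for $1\le k\le L$. Since $\tilde b_0=1$,
Eqn~\ref{eq:der} gives
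\begin{equation}\label{eq:step3}
\|\E\tilde p-\xi(\cdot-D)\|_1\le e^{CL-c_1\gamma n}\sum_{k=1}^L(\kappa\sqrt L/s)^k\le e^{-L}.
\end{equation}
The last inequality holds for $c_0$ small, by Eqn~\ref{eq:small} and
$\gamma n\ge L/c_0$.

The density of $\hat D$ is $\E p^*$, and total variation distance is half the $L^1$
distance. So Eqns~\ref{eq:step2} and~\ref{eq:step3} prove Eqn~\ref{eq:tv}.

\subsection*{Step 4: separation}
In Algorithm~\ref{alg:couple} the chains can separate only if $\hat D\ne D+X$. Given the
past and the candidate, this has probability at most $e^{-L}$. Hence
$\Pr(T>t)\ge(1-e^{-L})^t$, and summing over $t\ge0$ gives $\E T\ge e^L$.

Finally let $s\le B$ and $\gamma m\ge(24/c_0)(B/s)^2$, with $K,n,L$ as in the theorem.
Then $B/s\le K\le2B/s$ and $n\ge ms/(12B)$, so $c_0\gamma n\ge K$. Thus Eqn~\ref{eq:cond}
holds and $L\ge c_0\gamma ms/(24B)$. \qed

\section{Optimality}

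Write $N=\gamma m$. For $0\le\epsilon\le e^{-2}$ and $e^{-2\gamma}\le\rho\le e^{-\gamma}$,
let $Z$ be the chain on $\{0,1\}$ with
\[
Z_0=0,\qquad R(0,1)=p=\gamma\epsilon,\qquad R(1,1)=\rho .
\]
Its equilibrium mass at $1$ is $\nu_1=p/(1-\rho+p)$. Since $1-\rho\ge\gamma/2$,
\begin{equation}\label{eq:nu}
\nu_1\le2\epsilon,\qquad|\nu_1-p/(1-\rho)|\le4\epsilon^2 .
\end{equation}
Also $R^u-\Pi=(\rho-p)^u(I-\Pi)$ with $0\le\rho-p\le e^{-\gamma}$. So for any $D_0$ the
samples $W_i=D_0\pm BZ_i$ satisfy $\cA(3,\gamma,B)$, with $V=1$ and $D=D_0\pm B\nu_1$. In
this appendix $Z$ also denotes the vector $(Z_1,\dots,Z_m)$.

The next lemma says that a statistic which is bounded above cannot have mean very
close to $\beta\nu_1$ for all these chains.

\begin{lemma}\label{lem:low}
Let $\psi:\{0,1\}^m\to[-2,2]$ have $\psi(0)=0$ and $\psi\le u$, where $u>0$. Let
$\beta>0$, and let $k\ge\max\{2,16Nu/\beta\}$ be an integer. There is
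$\rho\in[e^{-2\gamma},e^{-\gamma}]$ such that, for all $0\le\epsilon\le e^{-2}$,
\[
|\E\psi(Z)-\beta\nu_1|\ge\beta\epsilon e^{-5k}-(3N^2+4\beta)\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Let $z^{i,j}\in\{0,1\}^m$ have ones exactly at those positions $i,\dots,i+j-1$ which do
not exceed $m$. Put $\psi_j=\sum_{i=1}^m\psi(z^{i,j})$, so that $\psi_j\le mu$ and
$|\psi_j|\le2m$.

Drive the jumps from $0$ to $1$ by $m$ independent Bernoulli$(p)$ trials. With no success,
$Z=0$. With a single success, at time $i$, $Z$ is $z^{i,j}$, where $j\ge1$ has
probability $(1-\rho)\rho^{j-1}$. Two or more successes have probability at most
$m^2p^2/2$. Using $1-(1-p)^{m-1}\le mp$, we get
\[
\Big|\E\psi(Z)-p\sum_{j\ge1}(1-\rho)\rho^{j-1}\psi_j\Big|\le3m^2p^2=3N^2\epsilon^2 .
\]
Let $f(\rho)=\sum_{j\ge1}\rho^j(\beta j-\psi_j)$. We have
$\sum_j(1-\rho)\rho^{j-1}j=1/(1-\rho)$ and $(1-\rho)/\rho\ge\gamma$. With Eqn~\ref{eq:nu}
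this gives
\[
|\E\psi(Z)-\beta\nu_1|\ge\gamma^2\epsilon|f(\rho)|-(3N^2+4\beta)\epsilon^2 .
\]
It remains to find $\rho$ with $|f(\rho)|\ge\beta\gamma^{-2}e^{-5k}$.

Let $\rho_i=e^{-\gamma(1+i/k)}$ for $0\le i\le k$. Put $x_j=e^{-\gamma j/k}$ and
$w_j=(x_j(1-x_j))^k$. Then
\[
\sum_{i=0}^k(-1)^i\binom kif(\rho_i)=\sum_{j\ge1}w_j(\beta j-\psi_j)
\ge\sum_{j\ge1}w_j(\beta j-mu).
\]
Let $J=\lfloor k/(2\gamma)\rfloor$. Then $J\ge k/(4\gamma)$, so $mu\le\beta J/4$, and the
terms with $j>J$ are positive. The weights $w_j$ increase for $j\le J$, because $x_j>1/2$
there. Hence $\sum_{j\le J}jw_j\ge(J/2)\sum_{j\le J}w_j$. For $J/2\le j\le J$ we have
$1/8\le\gamma j/k\le1/2$, and so $w_j\ge10^{-k}$. The displayed sum is therefore at least
\[
\frac{\beta J}4\cdot\frac J2\cdot10^{-k}\ge\frac{\beta\,10^{-k}}{32\gamma^2}.
\]
The binomial coefficients sum to $2^k$, so for some $i$ we have
$|f(\rho_i)|\ge\beta20^{-k}/(32\gamma^2)\ge\beta\gamma^{-2}e^{-5k}$.
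\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the samples $BZ$ for the move $0\to1$ and $-BZ$ for the move $1\to0$. The target then
has $\pi(1)/\pi(0)=e^D$ with $D=B\nu_1$. The transition probabilities of the rule are
$A_+=\E a_{0,1}(BZ)$ and $A_-=\E a_{1,0}(-BZ)$.

Put $\lambda=N/(a_*B)$. The hypotheses give $1\le B\le N\le\lambda^2$ and
$1/a_*\le\lambda$. Apply Lemma~\ref{lem:low} to
\[
\psi(z)=a_{0,1}(Bz)-a_{1,0}(-Bz)-a_{0,1}(0)+a_{1,0}(0),
\]
with $u=2$, $\beta=Ba_{1,0}(0)$, $k=\lceil32\lambda\rceil$ and
$\epsilon=a_*e^{-5k}/(26N^2)$. Let $\delta$ be the larger of two values of
$|A_+-e^DA_-|$: that for the chain given by the lemma, and that for $\epsilon=0$.

For the first chain, $D\le2B\epsilon\le1$ and
$|A_--a_{1,0}(0)|\le\Pr(Z\ne0)\le N\epsilon$. Hence
\begin{align*}
|\E\psi(Z)-\beta\nu_1|&\le2\delta+|(e^D-1)A_--Da_{1,0}(0)|\\
&\le2\delta+(4B^2+2BN)\epsilon^2 .
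\end{align*}
As $a_*\le\beta\le B$, the lemma gives $2\delta\ge a_*\epsilon e^{-5k}-13N^2\epsilon^2$.
That is,
\[
\delta\ge\frac{a_*^2e^{-10k}}{104N^2}\ge e^{-C\lambda}.
\]
Fix the inner chain which attains $\delta$. It has $0\le D\le1$ and $A_\pm\ge a_*/2$. The
equilibrium probability of state $1$ under the rule differs from $\pi(1)$ by
\[
\frac{|A_+-e^DA_-|}{(A_++A_-)(1+e^D)}\ge\frac\delta8,
\]
which proves (ii).

For (i), let $\hat P$ be the transition matrix of the rule and $P^*$ any $\pi$-invariant
transition matrix. Then $P^*_{01}=e^DP^*_{10}$. So at some state $x'$ the rows of $\hat P$
and $P^*$ are at total variation distance at least $\delta/4$. Let
$\mathsf H_{xy}=(\hat P_{xy}P^*_{xy})^{1/2}$ and $\eta=\delta^2/32$. Two laws at total
variation distance $d$ have Hellinger affinity at most $(1-d^2)^{1/2}$. Thus
$\mathsf H1\le1$ and $\mathsf H^21(x')\le\mathsf H1(x')\le1-\eta$. At the other state $x$,
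the Cauchy--Schwarz inequality gives
\[
\mathsf H^21(x)\le\mathsf H_{xx}+(1-\eta)\mathsf H_{xx'}
\le(1-\eta\hat P_{xx'})^{1/2}\le1-a_*\eta/4 .
\]
Under any coupling, $\Pr(T>t)$ is at most the sum, over paths of length $t$, of the
smaller of the two path probabilities. This is at most $\mathsf H^t1(\theta_0)$. Summing
over $t$ gives $\E T\le8/(a_*\eta)\le e^{C\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Now $\lambda=Ns/B$. We have $B^2/s\le N\le\lambda^2$ and $1\le1/s\le\lambda$.

We start with the lower bounds. Let $\alpha$ be $\alpha_\xi$ or $\alpha_P$, and let $X$ be
the corresponding noise. Then $\alpha'(D)=\E[e^{D+X};X<-D]\in[0,1]$, and $\alpha''(D)$
equals $\alpha'(D)$ minus the density of $X$ at $-D$. So $|\alpha''|\le1/s$.

Let a rule $a$ have worst-case error $\delta$. Choose $D_0$ and $u$ with
$1-\alpha(D_0)\le u/2$, and use the samples $W_i=D_0+BZ_i$. Put
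$\psi(Z)=a(W)-a(D_0,\dots,D_0)$. If $\delta\le u/2$, the case $\epsilon=0$ shows that
$\psi\le u$. With $\beta=B\alpha'(D_0)$, Taylor's theorem gives
\[
|\E\psi(Z)-\beta\nu_1|\le2\delta+2B^2\epsilon^2/s .
\]
Lemma~\ref{lem:low} with $k=\max\{2,\lceil16Nu/\beta\rceil\}$ then gives
$2\delta\ge\beta\epsilon e^{-5k}-9N^2\epsilon^2$. Take
$\epsilon=\beta e^{-5k}/(18N^2)$. In all cases,
\begin{equation}\label{eq:low}
\delta\ge\min\Big\{\frac u2,\ \frac{\beta^2e^{-10k}}{72N^2}\Big\}.
\end{equation}

For $\alpha_\xi$ take $D_0=0$ and $u=4s$, as Eqn~\ref{eq:eff} allows. Differentiating
$\alpha_\xi(D)=e^D\alpha_\xi(-D)$ gives $\alpha_\xi'(0)=\alpha_\xi(0)/2\ge e^{-2}/2$. So
$k\le C\lambda$, and Eqn~\ref{eq:low} gives $\delta\ge e^{-C\lambda}$.

For $\alpha_P$ let $x=\lambda^{1/3}$ and $D_0=s^2/2+sx$. With $\varphi$ the standard normal
density,
\begin{align*}
1-\alpha_P(D_0)&=\int_0^\infty(1-e^{-sv})\varphi(x+v)\,dv\le s\varphi(x)/x^2,\\
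\alpha_P'(D_0)&\ge\int_0^{1/x}e^{-sv}\varphi(x+v)\,dv\ge e^{-3}\varphi(x)/x .
\end{align*}
Take $u=2s\varphi(x)/x^2$. Then $k\le C\lambda/x=Cx^2$, and Eqn~\ref{eq:low} gives
$\delta\ge e^{-Cx^2}$.

The upper bound in (i) follows from Theorem~\ref{thm:main}. For the upper bound in (ii)
we use the Laplace-to-normal transformation of \cite{LBP}, in asymmetric form. Keep
$x=\lambda^{1/3}$ and put $s'=s/x$. For a large enough constant in the hypothesis,
$x\ge2$ and $N$ meets the requirement of Theorem~\ref{thm:main} at scale $s'$; indeed
$N(s'/B)^2=xs/B$ and $(xs/B)^3=N(s/B)^4$. That theorem gives an estimator $\hat D$ within
$e^{-cx^2}$ in total variation of $D+X'$, where $X'$ is given by Eqn~\ref{eq:X} at scale
$s'$.

Let $v^2=s^2-s'^2$, let $\varphi_*$ be the $\cN(-v^2/2,v^2)$ density, and put
\[
\chi=\Big(1+\frac{s'}{1+s'}\,\partial\Big)(1-s'\partial)\varphi_* ,
\]
where $\partial$ is differentiation. The two factors invert convolution with the two
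exponential terms of $X'$. So $\int\chi=1$, and the convolution of $\chi$ with the law of
$X'$ is $\cN(-s^2/2,s^2)$. Since $s'/v\le2/x$, at the point $vz-v^2/2$ we have
\[
\chi/\varphi_*\ge1-2|z|/x-4z^2/x^2 .
\]
This is positive for $|z|\le x/4$ and at least $-3z^2$ otherwise. Hence
$\int\chi^-\le Ce^{-cx^2}$. The density $\chi^+/\int\chi^+$ is at $L^1$ distance
$2\int\chi^-$ from $\chi$. Add an independent variable with this density to $\hat D$, and
call the sum $\hat D'$. Its law is within $Ce^{-cx^2}$ of $\cN(D-s^2/2,s^2)$. Accepting
with probability $\min\{1,e^{\hat D'}\}$ proves the bound, the factor $C$ being absorbed
since $x$ is large.
\end{proof}

\section{Ratio estimators}

We prove Theorem~\ref{thm:ratio}. Here constants may depend on all the parameters listed
in it. Use one block, with $n=\lfloor m/3\rfloor$ and $L=\lfloor c_2n\rfloor$, where
$c_2$ is small and is chosen last. The quantities $y$, $S_u$ and
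$\tilde S_u=\sum_{l\le u}(W_l-\mu)$ are now vectors. The proof of Lemma~\ref{lem:spec}
applies to the tilt $e^{w\cdot(W_1-\mu)}$ on the polydisc $|w|\le r/d$, with
$\Lambda(w)=O(|w|^2)$. Eqn~\ref{eq:mgf} applies to each coordinate.

When $\Psi$ is analytic at $y$, expand
$\xi(x-\Psi(y+v))=\sum_{k\ge0}P_{k,x}(v)$ in homogeneous polynomials of degree $k$ in $v$.
Put
\[
\hat p(x)=P_{0,x}+\sum_{k=1}^L\cD_k[P_{k,x}(S_u)].
\]
Here $P_{0,x}=\xi(x-\Psi(y))$, and the other terms are finite combinations of its
$x$-derivatives, so $\int\hat p=1$. If $\hat p$ is defined and nonnegative, draw $\hat D$
from it. Otherwise draw $\hat D$ from $\xi$. Call the resulting density $p^*$.

Let $\varrho=\min\{s\varrho_0,B\}/4$ and $\mathcal G=\{|y-\mu|\le\varrho\}$. By the Schwarz
lemma, $|\Psi(y+v)-\Psi(y)|\le s$ on $\mathcal G$ for complex $|v|\le\varrho$. By
Eqn~\ref{eq:der}, $\xi$ extends to an entire function with $|\xi(x+z)|\le32\xi(x)$ for real
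$x$ and $|z|\le s$. So on $\mathcal G$, Cauchy's estimates give
\[
|P_{k,x}(v)|\le32P_{0,x}\,(|v|/\varrho)^k,
\]
and bound each coefficient of $P_{k,x}$ by $32P_{0,x}\varrho^{-k}$.

Let $\omega=16e\max_{u\le3n}|\tilde S_u|/(n\varrho)$. By Eqn~\ref{eq:weights}, on
$\mathcal G$ both $\cD_k[P_{k,x}(S_u)]$ and $P_{k,x}(\mu-y)$ are at most
$32P_{0,x}\omega^k$ in absolute value. Put $\bar p(x)=\sum_{k\le L}P_{k,x}(\mu-y)$. If
$\omega\le1/33$, then $\mathcal G$ holds, $p^*=\hat p$, and the full series for $\bar p$
sums to $\xi(x-D)$. If $\omega>1/33$, bound each function term by term. In both cases
\[
\|p^*-1_{\mathcal G}\hat p\|_1+\|1_{\mathcal G}\bar p-\xi(\cdot-D)\|_1\le6(33\omega)^{L+1}.
\]
Apply Eqn~\ref{eq:mgf} with $a=\sqrt L$ to each coordinate and each $u\le3n$. As in Step 2
of Appendix C, the mean of the right side is at most $Cn(C\sqrt{L/n})^{L+1}$. This is
exponentially small in $n$ when $c_2$ is small.

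It remains to compare the means of $1_{\mathcal G}\hat p$ and $1_{\mathcal G}\bar p$. Let
$\mathbf k$ be a multi-index of degree $k\le L$. Differentiate the vector form of
Eqn~\ref{eq:split}, and use Cauchy's estimate on the polydisc of radius $r/d$. On
$\mathcal G$ we have $2nr|\mu-y|\le c_1\gamma n/2$, and so
\[
\big|\E[\cD_k[S_u^{\mathbf k}]\mid\cF]-(\mu-y)^{\mathbf k}\big|
\le\Big(\frac{4edL}{nr}\Big)^kC_1e^{-c_1\gamma n/2}\,V(Z_n).
\]
There are at most $d^k$ such multi-indices, $\mathcal G$ and the $P_{k,x}$ are
$\cF$-measurable, and $\E V(Z_n)\le2M^2$. Therefore
\[
\|\E[1_{\mathcal G}(\hat p-\bar p)]\|_1
\le Ce^{-c_1\gamma n/2}\sum_{k=1}^L\Big(\frac{4ed^2L}{nr\varrho}\Big)^k
\le Ce^{-c_1\gamma n/2}
\]
for $c_2$ small. This proves the total variation bound. The bound on $\tau(\theta_0)$
follows as in Step 4 of Appendix C. \qed

\end{document}
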